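# Laws of Large Numbers for Random Linear Programs below the First Moment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The laws of large numbers of Prékopa and of Fakoor and Zare for random linear programs are deduced from the convergence of row and column averages of the errors. We ask how far the optimal value can remain stable when these averages do not converge. Consider an $n\times n$ program whose coefficients are a positive constant plus i.i.d. symmetric errors. We prove that a finite moment of any order $p>2/3$ gives the strong law, whereas symmetric stable errors of index below $2/3$ violate even the weak law. If the numbers of constraints and variables differ by order $n^\theta$, $1/2\le\theta<1$, the critical order is $1/(2-\theta)$. The borderline order is left open. The strong law extends to sign invariant errors whose absolute values are negatively associated along rows and columns. For i.i.d. symmetric errors it also extends to bounded centre matrices with a common positive row and column average. The main tool is a distribution-free inequality which, for square sign invariant matrices, improves Prékopa's bound by a factor $n^{-1/2}$, up to logarithms.

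**Keywords:** Random linear programs; Laws of large numbers; Heavy tails; Sign invariance; Negatively associated random variables

## 1. Introduction

The optimal value of a large linear program can be accurate even though every coefficient carries an error. Consider the problem

$$\max\{x_1+\cdots+x_n\}\quad s.t.\quad Ax\le \mathbf 1,\quad x\ge0, \tag{1}$$

where $A=A^{(0)}+\Xi$ is an $m\times n$ matrix with a deterministic centre $A^{(0)}$ and random errors $\Xi=(\xi_{ik})$. Let $\mu$ be its optimal value, and let $\mu^{(0)}$ be the optimal value when $\Xi=0$.

Prékopa [8] proved that $\mu-\mu^{(0)}\to0$ for independent errors, provided, among other conditions, that $m$ and $n$ are comparable and the deterministic primal and dual solutions are well spread. Fakoor and Zare [5] replaced independence by negative association along each row and each column. Their weak law needs a moment of order $p>2$, and their strong law a moment of order $p>6$.

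The method of both papers is conveniently stated in terms of the game value

$$v(A)=\min_{x\in\Delta_n}\max_i\,(Ax)_i=\max_{y\in\Delta_m}\min_k\,(A^Ty)_k,$$

where $\Delta_n$ is the probability simplex. We have $v(-A^T)=-v(A)$. Moreover $\mu=1/v(A)$ if $v(A)>0$, and $\mu=\infty$ otherwise. When all entries of $A^{(0)}$ equal $a$, we have $v(A)=a+v(\Xi)$, and Prékopa's upper bound is the case $S=[n]=\{1,\dots,n\}$ of

$$v(\Xi)\le \Pi_S(\Xi):=\max_{1\le i\le m}\frac1{|S|}\sum_{k\in S}\xi_{ik}. \tag{2}$$

So the program inherits its law of large numbers from averages of the errors. Does it need them to converge? If it does not, how heavy can the errors be? We answer these questions for errors with the following symmetry.

**Definition.** A random matrix is *sign invariant* if its law is unchanged when any one row or any one column is multiplied by $-1$.

Matrices with independent symmetric entries are sign invariant. So is $(\varepsilon_i\delta_kb_{ik})$, where $(b_{ik})$ is fixed and the $\varepsilon_i,\delta_k$ are independent fair signs. In this example the entries are independent along each row and each column, as [5] permits, but they are far from jointly independent. Recall that a family is *negatively associated* (NA) if increasing functions of disjoint subfamilies have nonpositive covariance.

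Theorem 1 shows that, for sign invariant errors and $m=n$, the bound (2) can be multiplied by $n^{-1/2}(\log n)^{3/2}$, up to a constant and with high probability. No moment is required. For comparable $m$ and $n$ this leads to the rate

$$R_p(m,n)=\big(|m-n|+\sqrt n\,\big)\,n^{1/p-2}. \tag{3}$$

Up to logarithms, $R_p$ bounds $|v(\Xi)|$ when the errors are sign invariant, have bounded moments of order $p\le2$, and have NA absolute values along rows and columns (Theorem 2). For i.i.d. symmetric stable errors of index $p<2$ it is the true order, again up to logarithms (Theorem 4). Since $R_p(n,n)=n^{1/p-3/2}$, the critical order for square programs is $2/3$. Theorem 3 treats a class of nonconstant centres.

The closest earlier work concerns random games. Cover [4] computed the probability that the value is positive for independent continuous symmetric entries. Cosson and Massoulié [3] proved that a square Gaussian game has value of order $1/n$. Zhou [12] obtained a normal limit on this scale for every i.i.d. symmetric law of finite positive variance, so in that case more is known than (3). Roberts [9] found exact formulas and asymptotics for Cauchy entries. This is an example without a mean, and we claim no novelty for index $1$ in Theorem 4. We know of no earlier determination of the critical order, nor of a bound of the type (3) for general laws of infinite variance.

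Three ideas are borrowed. The count in Lemma 2 adapts the standard count of optimal bases in the sign invariant model of linear programming; see [1, 7]. Projecting out all but a few columns is a device of Rudelson and Vershynin [10]. The first case in the proof of Theorem 4 follows Chatterjee's perturbation method [2].

Section 1.1 contains four lemmas. The theorems are stated and proved in Section 2.

### 1.1. Preliminaries

The letters $C,c$ denote positive constants which may change from line to line. Except in Theorem 1, they may depend on the fixed parameters of the statement. We write $\|\cdot\|$ for the Euclidean norm.

Vectors in $\mathbb R^m$ are in *general position* if any $m$ of them are linearly independent. Any $m+1$ of them then satisfy a linear relation which is unique up to scale and has no zero coefficient. A relation is *nonnegative* if its coefficients are nonnegative and not all zero.

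Let $h_1,\dots,h_q\in\mathbb R^m$, $q>m$, be in general position, and let $\varepsilon_1,\dots,\varepsilon_q$ be independent fair signs. Let $\tau$ be the least $t$ for which $\varepsilon_1h_1,\dots,\varepsilon_th_t$ satisfy a nonnegative relation, with $\tau=\infty$ if there is no such $t$.

**Lemma 1.** (Wendel [11]; see also [4]) We have $P(\tau=\infty)=P(\mathrm{Bin}(q-1,\tfrac12)\le m-1)$. In particular, if $q\ge2m+g$ with $g\ge0$, then Hoeffding's inequality gives $P(\tau=\infty)\le e^{-g^2/(2q)}$. ■

**Lemma 2.** On $\{\tau<\infty\}$ one can select a set $\mathcal I\subset[\tau]$ of size $m+1$, containing $\tau$ and supporting a nonnegative relation among the signed vectors, so that for all $t$ and $I$,

$$P(\tau=t,\ \mathcal I=I)\le2^{1-t}.$$

**Proof of Lemma 2.** Suppose $\tau=t$. The polyhedron

$$\Big\{c\in\mathbb R_+^t:\ \sum_kc_k\varepsilon_kh_k=0,\ c_t=1\Big\}$$

is nonempty. It is bounded, since a recession direction would give $\tau<t$. Choose, by a fixed rule, a vertex maximizing $c_1$, and let $\mathcal I$ be its support. The vectors indexed by $\mathcal I\setminus\{t\}$ are linearly independent, so general position gives $|\mathcal I|=m+1$. Thus they form a basis with positive coefficients, and every $c_k$ with $k\in[t]\setminus\mathcal I$ can be increased slightly within the polyhedron. In particular $1\in\mathcal I$.

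Now suppose $\mathcal I=I$. The signs on $I$ are determined up to a common factor. For $k\in[t]\setminus I$, let $T_k$ be the coefficient of $h_1$ when $h_k$ is expanded in the basis indexed by $I\setminus\{t\}$. By general position, $T_k\ne0$. Increasing $c_k$ changes $c_1$ at the rate $-\varepsilon_1\varepsilon_kT_k$, so optimality forces $\varepsilon_k=\varepsilon_1\operatorname{sgn}T_k$. Hence at most two values of $(\varepsilon_1,\dots,\varepsilon_t)$ are possible. ■

**Lemma 3.** Let $(f_k)_{k\in X}$, $|X|\ge d$, be in general position in $\mathbb R^d$, and fix $b\in\mathbb R^d$. Let $D$ be a uniform $d$-subset of $X$, and let the $\gamma_k$ be standard normal, all independent. Define $\beta\in\mathbb R^D$ by

$$\sum_{k\in D}\beta_kf_k=\sum_{k\in X\setminus D}\gamma_kf_k+b.$$

Then $Ee^{-\|\beta\|^2/2}\le(d/|X|)^{d/2}$.

**Proof of Lemma 3.** Let $F_D$ be the matrix with columns $f_k$, $k\in D$. Given $D$, the vector $\beta$ is Gaussian, and its covariance $\Sigma$ satisfies $\mathrm{Id}+\Sigma=F_D^{-1}F_XF_X^TF_D^{-T}$. Therefore

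$$E\big(e^{-\|\beta\|^2/2}\mid D\big)\le\det(\mathrm{Id}+\Sigma)^{-1/2}=\frac{|\det F_D|}{\det(F_XF_X^T)^{1/2}}.$$

By the Cauchy–Binet formula, the squares of these ratios sum to $1$. Their average is thus at most $\binom{|X|}{d}^{-1/2}\le(d/|X|)^{d/2}$. ■

We use Lemma 3 with $|X|\ge400d$. Markov's inequality then gives

$$P\big(\max_{k\in D}|\beta_k|\le1\big)\le e^{d/2}\,Ee^{-\|\beta\|^2/2}\le(\sqrt e/20)^d\le12^{-d}. \tag{4}$$

We also use the following fact, which is seen by drawing the elements one at a time.

$(*)$ If $|U|\ge4d$ and at least half of the elements of $U$ are marked, then a uniform $d$-subset of $U$ is entirely marked with probability at least $4^{-d}$.

The last lemma is needed only for Theorem 4. By an *$\alpha$-stable* variable, $0<\alpha<2$, we mean one with characteristic function $e^{-|t|^\alpha}$. Its density $f$ is smooth, even and positive. Also $f(s)\sim c|s|^{-1-\alpha}$ as $|s|\to\infty$, and $|sf'(s)|\le Cf(s)$; see [13, Chapter 2].

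**Lemma 4.** Let $Y=(y_{ik})$ be an $m\times r$ matrix of i.i.d. $\alpha$-stable variables, where $m/4\le r\le m+1$. Let $x\ne0$ be orthogonal to $r-1$ prescribed rows. Put

$$d=\lceil4\log m\rceil,\qquad\Lambda=(400d)^{1/\alpha},\qquad M=(m/\log^2m)^{1/\alpha}. \tag{5}$$

For large $m$, with probability at least $1-m^{-2}$, every row $i$ has an index $k$ such that

$$2M\le|y_{ik}|\le3M\quad\text{and}\quad|x_k|\ge\|x\|_\infty/\Lambda.$$

**Proof of Lemma 4.** Let $Y_1,\dots,Y_r\in\mathbb R^{r-1}$ be the columns restricted to the prescribed rows. They are almost surely in general position. Fix $j$ and write $\Lambda Y_j=\sum_{k\ne j}\beta_kY_k$, so that $|\beta_k|=\Lambda|x_k|/|x_j|$.

Fix a $d$-set $D\subset[r]\setminus\{j\}$. Then $\beta_D=\Lambda\Theta Y_j$, where the linear map $\Theta$ takes the $D$-coordinates in the basis $(Y_k)_{k\ne j}$. Put $L=400d=\Lambda^\alpha$ and $w=\sum_{l=1}^L\gamma_lY_l'$, with new independent columns $Y_l'$ and independent standard normal $\gamma_l$. For an independent standard Gaussian vector $\zeta\in\mathbb R^d$, we have

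$$
\begin{aligned}
Ee^{-\|\beta_D\|^2/2}&=E\exp\big(-L\|\Theta^T\zeta\|_\alpha^\alpha\big)\\
&\le E\exp\Big(-\sum_l|\gamma_l|^\alpha\,\|\Theta^T\zeta\|_\alpha^\alpha\Big)=Ee^{-\|\Theta w\|^2/2}.
\end{aligned}
$$

The equalities follow from characteristic functions. The inequality is Jensen's, together with $E|\gamma_l|^\alpha\le1$.

Condition on the $Y_k$ with $k\notin D\cup\{j\}$, and pass to the quotient by their span. The images of the $Y_k$, $k\in D$, and of the $Y_l'$ are $d+L$ exchangeable vectors. So Lemma 3 bounds the last expectation by $20^{-d}$, and (4) holds for $\beta_D$.

Averaging over $D$ and using $(*)$, we see that the probability that at least half of the $|\beta_k|$ are at most $1$ is at most $3^{-d}$. Take a union bound over $j$, and consider $j$ with $|x_j|=\|x\|_\infty$. With probability at least $1-r3^{-d}$, the $\lfloor m/10\rfloor$ largest coordinates of $x$ in modulus all exceed $\|x\|_\infty/\Lambda$.

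Let $\mathrm{top}(x)$ be the set of these coordinates, with ties broken by index. Fix a row $i$. The vector $x$ lies in a two-dimensional space $F$ determined by $r-2$ of the other rows. The set $\mathrm{top}(x')$ is determined by the signs of the products $(x_k'-x_l')(x_k'+x_l')$. Each linear factor vanishes either on all of $F$ or on one line in $F$. Hence $\mathrm{top}(x')$ takes at most $2r^2$ values for $x'\in F\setminus\{0\}$.

The entries of row $i$ are independent of $F$, and each has modulus in $[2M,3M]$ with probability at least $c\log^2m/m$. So the probability that some row has no such entry in $\mathrm{top}(x)$ is at most $2mr^2e^{-c\log^2m}$. The two failure probabilities add up to less than $m^{-2}$ for large $m$. ■

## 2. Results

We begin with the improvement of (2). Throughout, $N=m+n$ and $s_+=\max(s,0)$.

**Theorem 1.** Let $\Xi$ be a sign invariant $m\times n$ matrix. Let $S\subset[n]$ be a nonempty set, which may be a function of the absolute values $|\xi_{ik}|$. For every $u\ge\max(1,\log N)$, with probability at least $1-e^{-u}$,

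$$v(\Xi)\le\frac{Cu\big((m-n)_++\sqrt{Nu}\,\big)}{|S|}\;\Pi_S(\Xi)_+, \tag{6}$$

where $C$ is an absolute constant.

**Proof of Theorem 1.** We add about $(m-n)_++\sqrt{Nu}$ artificial variables, which make the system $\Xi x\le0$ solvable. We then show that they carry very little weight.

Multiplying the rows and columns by independent fair signs changes neither the law of $\Xi$ nor the set $S$. So, by conditioning, it suffices to treat $\Xi=(\varepsilon_i\delta_kb_{ik})$ with $(b_{ik})$ and $S$ fixed. Let $b_1,\dots,b_n$ be the columns of $(b_{ik})$, and put

$$s=|S|,\qquad d=\lceil5u\rceil,\qquad L=1600d,\qquad g=(m-n)_++\lceil4\sqrt{Nu}\,\rceil.$$

We prove that, with probability at least $1-e^{-u}$,

$$v(\Xi)\le\frac{16gL}{s}\,\Pi_S(\Xi)_+. \tag{7}$$

By (2) we may assume $16gL<s$. Then $g\le N$ and $L\le s/12$. There are finitely many sign patterns, and those which violate (7) still violate it after a small perturbation of $(b_{ik})$. Hence we may also assume that the unit vectors $e_1,\dots,e_m$ and the $b_k$ together are in general position.

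*Step 1. The artificial columns.* Fix $\kappa>0$. For $j=1,\dots,g$ let

$$w_j=\sum_{k\in G_j}\gamma_{jk}b_k+\kappa\zeta_j.$$

Here $G_j$ is a uniform $L$-subset of $S$, the $\gamma_{jk}$ are standard normal, and $\zeta_j$ is standard Gaussian in $\mathbb R^m$. All of these are independent of each other and of the signs. The list

$$(h_1,\dots,h_{N+g})=(e_1,\dots,e_m,\ b_1,\dots,b_n,\ w_1,\dots,w_g)$$

is almost surely in general position. Give its members the signs $\varepsilon_i$, $\delta_k$ and new independent fair signs $\omega_j$. Define $\tau$ and $\mathcal I$ as in Section 1.1. Since $2m+4\sqrt{Nu}\le N+g\le2N$, Lemma 1 gives

$$P(\tau=\infty)\le e^{-4u}. \tag{8}$$

*Step 2. Their coefficients are small.* We identify $S$ with the positions of the $b_k$, $k\in S$, in the list. Let $I$ be an $(m+1)$-set containing $N+j$. Put $J=I\setminus\{N+j\}$ and write $w_j=\sum_{l\in J}\beta_lh_l$. Call $I$ *bad for $j$* if

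$$\sum_{k\in J\cap S}|\beta_k|<s/8.$$

This property does not involve the signs. By Lemma 2,

$$P(N<\tau<\infty,\ \mathcal I\text{ is bad for some }j)\le\sum_{t=N+1}^{N+g}\ \sum_{j=1}^{t-N}p_{tj}. \tag{9}$$

Here $p_{tj}$ is the probability that $|J|=m$ and $J\cup\{N+j\}$ is bad for $j$, when $J$ is chosen independently and uniformly among all $2^{t-1}$ subsets of $[t]\setminus\{N+j\}$.

Fix $t$ and $j$, and condition on $\zeta_j$ and on all $w_l$ with $l\ne j$. Put $G=G_j$, $U=(J\cap S)\setminus G$, and

$$\mathcal E=\{|J|=m,\ |G\setminus J|\ge L/4,\ |U|\ge s/4\}.$$

Hoeffding's inequality gives $P(|G\setminus J|<L/4)\le e^{-L/8}$ and $P(|J\cap S|<s/3)\le e^{-s/18}$. As $L\le s/12$, the event $\{|J|=m\}\setminus\mathcal E$ has probability at most $2e^{-L/8}$.

On $\mathcal E$, badness implies that $|\beta_k|\le1$ for at least half of the $k\in U$. On $\mathcal E$, choose a uniform $d$-subset $D$ of $U$. By $(*)$,

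$$p_{tj}\le2e^{-L/8}+4^d\,P\big(\mathcal E,\ \max_{k\in D}|\beta_k|\le1\big). \tag{10}$$

Condition further on

$$J_0=J\setminus D,\qquad G_0=G\cap J,\qquad X=D\cup(G\setminus J).$$

Every $d$-subset $D$ of $X$ is compatible with these data, through $J=J_0\cup D$ and $G=G_0\cup(X\setminus D)$. The sizes $|J|$, $|G\setminus J|$ and $|U|$ do not depend on this choice. Each choice lies in $\mathcal E$ and has the same probability $2^{1-t}\binom sL^{-1}\binom{|U|}d^{-1}$. Hence $D$ is conditionally uniform in $X$.

Pass to the $d$-dimensional quotient of $\mathbb R^m$ by the span of $(h_l)_{l\in J_0}$. Let $f_k$ be the image of $b_k$, and $b$ the image of $\kappa\zeta_j$. Since $G_0\subset J_0$, the expansion of $w_j$ becomes

$$\sum_{k\in D}\beta_kf_k=\sum_{k\in X\setminus D}\gamma_{jk}f_k+b.$$

The $f_k$, $k\in X$, are in general position, and $|X|\ge400d$. By (4) and (10),

$$p_{tj}\le2e^{-L/8}+3^{-d}\le2e^{-5u}.$$

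The sum (9) has at most $N^2\le e^{2u}$ terms. Together with (8), this shows that the event

$$\mathcal G=\{\tau\le N\}\cup\{N<\tau<\infty,\ \mathcal I\text{ is bad for no }j\}$$

fails with probability at most $3e^{-3u}\le e^{-u}/2$.

*Step 3. Duality.* By Markov's inequality, $P(\mathcal G\mid\varepsilon,\delta)>1/2$ outside a set of patterns $(\varepsilon,\delta)$ of probability at most $e^{-u}$. Fix a pattern outside this set. We may suppose that $v=v(\Xi)>0$.

Choose $y\in\Delta_m$ such that $r=\Xi^Ty$ satisfies $r_k\ge v$ for all $k$. Then

$$\frac1s\sum_{k\in S}|r_k|=\sum_iy_i\,\frac1s\sum_{k\in S}\xi_{ik}\le\Pi_S(\Xi).$$

Let $Q=\operatorname{diag}(\varepsilon_i)$ and $Z=\sum_j|y^TQw_j|$. We have $y^TQb_k=\delta_kr_k$ and $\|y\|\le1$, so

$$E(Z\mid\varepsilon,\delta)\le g(L\Pi_S(\Xi)+\kappa).$$

By Markov's inequality again, there is an outcome in $\mathcal G$ with $Z\le2g(L\Pi_S(\Xi)+\kappa)$. For this outcome, multiply the nonnegative relation on $\mathcal I$ by $Q$. We obtain

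$$\sigma+\Xi x+\sum_jz_j\omega_jQw_j=0,\qquad\sigma,x,z\ge0.$$

If $z=0$, then $x\ne0$ and $\Xi x\le0$, contrary to $v>0$. Thus $\tau>N$ and $\mathcal I$ is bad for no $j$. This gives $0<\max_jz_j\le8\|x\|_1/s$. Therefore

$$v\|x\|_1\le y^T\Xi x\le Z\max_jz_j\le\frac{16g(L\Pi_S(\Xi)+\kappa)}s\,\|x\|_1.$$

The exceptional probability does not depend on $\kappa$, so letting $\kappa\downarrow0$ proves (7). ■

In the remaining theorems $\Xi=\Xi_{mn}$ is the $m\times n$ corner of an infinite array. We let $m,n\to\infty$ with $m/n$ bounded away from $0$ and $\infty$.

**Theorem 2.** Suppose that the following conditions hold:

(i) Every $\Xi_{mn}$ is sign invariant.

(ii) The absolute values $|\xi_{ik}|$ are NA along each row and along each column.

(iii) $E|\xi_{ik}|^p\le K$ for all $i,k$, where $0<p\le2$.

Then

$$v(\Xi_{mn})=O\big(R_p(m,n)(\log n)^{5/2+2/p}\big)\qquad a.s. \tag{11}$$

In particular, suppose that all entries of $A^{(0)}$ equal $a>0$, and that

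$$|m-n|=O(n^\theta),\qquad\tfrac12\le\theta<1,\qquad p>\frac1{2-\theta}. \tag{12}$$

Then $\mu\to\mu^{(0)}=1/a$ almost surely. For square programs, every $p>2/3$ suffices.

**Proof of Theorem 2.** Condition (iii) is used only through its consequence

$$E\min(\xi_{ik}^2/M^2,1)\le KM^{-p}\qquad(M>0). \tag{13}$$

For $2^{l-1}<N\le2^l$, put $M=(2^ll^2)^{1/p}$ and

$$S=\{k\le n:\ |\xi_{ik}|\le M\text{ for all }i\le m\}.$$

Let $W_l$ be the number of pairs $i,k\le2^l$ with $|\xi_{ik}|>M$. By (13), $\sum_l2^{-l}EW_l\le K\sum_ll^{-2}<\infty$. Thus $2^{-l}W_l\to0$ almost surely, and consequently

$$|S|\ge n/2\quad\text{for all large }m,n,\qquad a.s. \tag{14}$$

Let $V_i=\sum_{k\le n}\min(\xi_{ik}^2/M^2,1)$, so that $EV_i\le K$. For nonnegative increasing functions of distinct NA variables, the expectation of the product is at most the product of the expectations [6]. Hence $Ee^{V_i}\le e^{(e-1)K}$, and $P(V_i>u)\le Ce^{-u}$.

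Given all the absolute values, the signs of the nonzero entries of one row are independent and fair, by (i). For any fixed $H\subset[n]$, Hoeffding's inequality therefore gives

$$P\Big(V_i\le u,\ \sum_{k\in S\setminus H}\xi_{ik}>2Mu\Big)\le e^{-2u}.$$

Let $\Xi^H$ be $\Xi$ with the columns in $H$ deleted, where $|H|\le\sqrt n$. Apply Theorem 1 to $\Xi^H$ and $S\setminus H$, replacing this set by any single column if it is empty. Since $M\le C(n\log^2n)^{1/p}$, we obtain, for large $n$ and $u\ge\log N$,

$$P\Big(|S|\ge n/2,\ v(\Xi^H)>Cu^{5/2}(\log n)^{2/p}R_p(m,n)\Big)\le CNe^{-u}. \tag{15}$$

Take $H=\emptyset$ and $u=5\log N$. The right-hand side is summable over all pairs $m,n$. The Borel–Cantelli lemma and (14) give the upper bound in (11). The array $-\Xi^T$ satisfies the same hypotheses and gives the lower bound.

Under (12), $R_p(m,n)=O(n^{\theta+1/p-2})$ with a negative exponent. Thus $v(A)=a+v(\Xi)\to a$, which proves the last assertions. ■

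The next theorem allows the bounded centres for which the uniform vectors solve the deterministic problem and its dual. This is the case $L_1=L_2=1$ of the spreading condition in [5].

**Theorem 3.** Assume (i)–(iii) and (12). Suppose also that the law of each $\Xi_{mn}$ is invariant under permutations of rows and of columns, as it is for i.i.d. errors. Let $A^{(0)}=A^{(0)}_{mn}$ have entries bounded in modulus by a constant $B$, and let all its row and column averages equal a fixed $a>0$. Then $\mu\to\mu^{(0)}=1/a$ almost surely.

**Proof of Theorem 3.** The uniform vectors show that $v(A^{(0)})=a$. Put $\ell=\lceil\log^2N\rceil$ and $u=(\ell+5)\log N$. Sum (15) over the at most $N^\ell$ sets $H$ of size $\ell$, and use (14). There are then deterministic numbers $\lambda_{mn}\to0$ with the following property. Almost surely, for all large $m,n$, the compact convex set

$$\mathcal K=\{x\in\Delta_n:\ \Xi x\le\lambda_{mn}\mathbf 1\}$$

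contains a point vanishing on any prescribed set of $\ell$ coordinates.

Let $x^*$ be the point of $\mathcal K$ of least Euclidean norm, or the uniform vector if $\mathcal K$ is empty. When the property holds, choose $x'\in\mathcal K$ vanishing on the $\ell$ largest coordinates of $x^*$. All other coordinates of $x^*$ are at most $1/\ell$, so minimality gives

$$\|x^*\|^2\le\langle x^*,x'\rangle\le1/\ell.$$

Permuting the columns of $\Xi$ permutes $x^*$, so the coordinates of $x^*$ are exchangeable. For fixed $x\in\Delta_n$ and a uniform permutation $\pi$, the sum $\sum_ka^{(0)}_{i\pi(k)}x_k$ has mean $a$. Reveal the values $\pi(k)$ in decreasing order of $x_k$. Two choices of $\pi(k)$ can be coupled by a transposition with a later index, so the corresponding martingale difference has modulus at most $2Bx_k$. For every $t>0$, Azuma's inequality yields

$$P\Big(\|x^*\|^2\le1/\ell,\ \max_i(A^{(0)}x^*)_i>a+t\Big)\le m\,e^{-t^2\ell/(8B^2)}.$$

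This is summable over $m,n$. Hence $\limsup v(A)\le a$ almost surely. The same argument for $-A^T$ gives $\liminf v(A)\ge a$. ■

Finally we show that the rate (3) and the exponent in (12) cannot be improved.

**Theorem 4.** Let the $\xi_{ik}$ be i.i.d. $\alpha$-stable, $0<\alpha<2$. Then, with probability tending to $1$,

$$c\,(\log n)^{-4-3/\alpha}\le\frac{|v(\Xi_{mn})|}{R_\alpha(m,n)}\le C\,(\log n)^{5/2+2/\alpha}. \tag{16}$$

Suppose in addition that all entries of $A^{(0)}$ equal $a>0$, and that one of the following holds:

(a) $\alpha<2/3$;

(b) $|m-n|\ge cn^\theta$ and $\alpha<1/(2-\theta)$, where $1/2\le\theta<1$.

Then $\min(\mu,1/\mu)\to0$ in probability, so the weak law fails.

**Proof of Theorem 4.** Stable variables satisfy (13) with $p=\alpha$, so the proof of Theorem 2 gives the upper bound. For the lower bound we use $M$ and $\Lambda$ from (5).

*Step 1. A feasible vector that meets every row.* Let $Y$ be an $m\times n'$ matrix of i.i.d. $\alpha$-stable variables, $n'\le n$. We claim the following, outside an event of probability $o(1)$. If $v(Y)\le0$, then there is $x\in\Delta_{n'}$ with $Yx\le0$ such that every row $i$ has an index $k$ with

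$$2M\le|y_{ik}|\le3M,\qquad x_k\ge1/(\Lambda n). \tag{17}$$

Write $Y=(\varepsilon_i\delta_kb_{ik})$, where $(b_{ik})$ has the law of $Y$ and the signs are independent of it. Apply Lemma 2 to $e_1,\dots,e_m,b_1,\dots,b_{n'}$. We have $v(Y)\le0$ exactly when $\tau<\infty$, and the relation on $\mathcal I$ then gives $x\in\Delta_{n'}$ with $Yx\le0$.

An $(m+1)$-set $I$ containing $r$ of the $b_k$ omits exactly $r-1$ of the $e_i$. On $\{\mathcal I=I\}$, the nonzero part of $x$ is, up to signs, the null vector of the corresponding $(r-1)\times r$ submatrix of $(b_{ik})$. If $r\ge m/4$, Lemma 4 and $\|x\|_\infty\ge1/n$ give (17), except on an event of probability at most $m^{-2}$ which does not involve the signs. For $t>m$, the proportion of subsets of $[t]$ omitting fewer than $m/4$ of the $e_i$ is at most $e^{-m/8}$. By Lemma 2, the total exceptional probability is at most $2N(m^{-2}+e^{-m/8})=o(1)$.

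*Step 2. A small tilt.* Fix a smooth even function $\psi:\mathbb R\to[0,1]$ which equals $1$ on $[2,3]$ and vanishes unless $1\le|s|\le4$. For small $\eta>0$ put

$$\varphi(s)=s-\eta M\psi(s/M),$$

and apply $\varphi$ to matrices entrywise. By (17), outside an event of probability $o(1)$,

$$v(Y)\le0\quad\Longrightarrow\quad v(\varphi(Y))\le-\frac{\eta M}{\Lambda n}\le-c\,\eta\,n^{1/\alpha-1}(\log n)^{-3/\alpha}. \tag{18}$$

The map $\varphi$ is an increasing diffeomorphism. It preserves $W=\{s:M\le|s|\le4M\}$ and fixes every point outside $W$. The density of $\varphi(\xi_{11})$ is $\rho f$, where $\rho(\varphi(s))=f(s)/(f(\varphi(s))\varphi'(s))$. The stated properties of $f$ give

$$|\rho-1|\le C\eta\,1_W,\qquad P(\xi_{11}\in W)\le C\log^2n/n. \tag{19}$$

Replacing $\Xi$ by $-\Xi^T$ if necessary, we may assume that $g=n-m\ge0$.

*Step 3. The case $g\le\sqrt n\log n$.* Take $\eta=n^{-1/2}(\log n)^{-2}$. By (19), the $\chi^2$-divergence of the law of $\varphi(\Xi)$ from that of $\Xi$ is at most

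$$\big(1+C\eta^2\log^2n/n\big)^{mn}-1=o(1).$$

So their total variation distance tends to $0$. With $t_n=c\,n^{1/\alpha-3/2}(\log n)^{-2-3/\alpha}$, (18) gives

$$P(v(\Xi)\le-t_n)\ge P(v(\Xi)\le0)-o(1).$$

This argument did not use $m\le n$. Applied to $-\Xi^T$, it gives $P(v(\Xi)\ge t_n)\ge P(v(\Xi)\ge0)-o(1)$. Adding the two inequalities proves the lower bound in (16).

*Step 4. The case $g>\sqrt n\log n$.* Take $\eta=g/(n\log^4n)$. Let $\nu$ be the law of a column of $\Xi$, and $\nu'$ the law of its image under $\varphi$. Let $\mathcal C$ be the set of columns with at most $\log^3n$ entries in $W$. By (19) and a binomial tail bound, $\nu'(\mathcal C^c)=\nu(\mathcal C^c)=o(1/n)$. On $\mathcal C$, for large $n$,

$$d\nu'/d\nu\le e^{C\eta\log^3n}\le e^{g/(4n)}.$$

Consequently, as measures,

$$\nu\ge\Big(1-\frac g{3n}\Big)\,\nu'(\,\cdot\mid\mathcal C).$$

We can therefore generate each column of $\Xi$ by first tossing a coin. With probability $1-g/(3n)$ the column is drawn from $\nu'(\cdot\mid\mathcal C)$, and otherwise from the residual law. With probability tending to $1$, at least $n'=n-\lfloor g/2\rfloor$ columns are of the first kind. The first $n'$ of them form a matrix whose law is within $o(1)$, in total variation, of the law of $\varphi(Y)$ with $Y$ of size $m\times n'$.

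Since $n'-m\ge g/2$, Lemma 1 gives $P(v(Y)\le0)\to1$. Deleting columns cannot decrease the value. Hence (18) shows that, with probability tending to $1$,

$$v(\Xi)\le-c\,g\,n^{1/\alpha-2}(\log n)^{-4-3/\alpha}.$$

This completes the proof of (16).

Under (a) or (b), $R_\alpha(m,n)$ grows at least like a positive power of $n$. Thus $|v(A)|\to\infty$ in probability, and $\mu$ is either infinite or close to $0$. ■

An $\alpha$-stable law has finite moments of all orders below $\alpha$. So, for every $p<1/(2-\theta)$, Theorem 4 provides i.i.d. symmetric errors with a finite $p$th moment for which the weak law fails when $|m-n|$ is of order $n^\theta$. For $p<2/3$ it fails for square programs as well.

Sign invariance cannot be weakened to symmetry and independence along each row and column. To see this, take $m=n$ and $\xi_{ik}=X_{i+k\bmod n}$ with i.i.d. Cauchy variables $X_j$. All row and column averages coincide, so $v(\Xi)$ is the sample mean of the $X_j$, which is Cauchy for every $n$.

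We have not decided the borderline order $p=1/(2-\theta)$, nor the behaviour below the first moment for centres outside the class of Theorem 3.
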